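\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\GSp}{\mathrm{GSp}}
\newcommand{\Alt}{\mathrm{Alt}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title{The Pfaffian as an equivariant determinant}
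\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Faddeev-LeVerrier algorithm for the Pfaffian of a matrix of size $n=2m$ uses an auxiliary symplectic matrix $J$.
We ask whether it makes the best use of $J$ and whether $J$ can be avoided.
Cost is measured by the size of an equivariant determinantal representation over $\C$.
For the symplectic group the minimal size is exactly $(m-1)\binom n2+1$, and the algorithm attains it.
The order $n^3$ is still necessary if we only require equivariance under the diagonal matrices which preserve $J$ up to a factor.
For $\SO(n)$, and even for the alternating group, the minimal size is of the order $2^n$.
\end{abstract}

\maketitle

\section{Introduction}

The classical Faddeev-LeVerrier algorithm obtains the determinant from matrix products and traces, so it does not depend on a choice of basis.
B\"ar \cite{Baer} found a version for the Pfaffian of a skew-symmetric $n\times n$-matrix $A$, where $n=2m$.
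It is based on the polynomial $\pf(tJ+A)$ for a fixed symplectic matrix $J$.
As he remarks, $J$ is less canonical than the identity matrix whose place it takes.
Indeed, the Pfaffian is invariant under $\SL(n)$ while the algorithm is only equivariant under the subgroup $\Sp(n)$.
In the application to the Euler form, the geometry provides a metric and an orientation but no~$J$.

This raises two questions.
Given $J$, is there a smaller recursion of the same kind?
And what does it cost to do without $J$?

To make them precise we use a measure of cost which goes back to Valiant \cite{Valiant}.
One writes a polynomial as the determinant of a matrix with affine-linear entries and asks for the size of this matrix.
Any recursion which is bilinear in $A$ and in the previous intermediate result yields such a matrix.
Its size is the total dimension of the intermediate results plus one.
Following Landsberg and Ressayre \cite{LR}, we require the matrix to be equivariant under a given group.
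These notions are recalled in Section~\ref{sec:rep}.
We always work over $\C$.

In Section~\ref{sec:Sp} we show that the minimal size for the group $\Sp(n)$ is exactly $(m-1)\binom n2+1$.
This is the size given by the Faddeev-LeVerrier algorithm.
Thus not a single row can be saved without breaking the symplectic symmetry, even by matrices which do not come from a recursion.

In Section~\ref{sec:T} we give up most of this symmetry and keep only the diagonal matrices which preserve $J$ up to a factor.
This amounts to a multigrading.
We prove that the minimal size is still of the order $n^3$.
The proof also applies to the determinant.
It shows that the branching program of Mahajan and Vinay \cite{MV} has optimal size, up to a constant factor, among all programs which are graded by the degree and by the weights of diagonal conjugation.

In Section~\ref{sec:noJ} we turn to the second question.
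For every group which contains the even permutation matrices, in particular for $\SO(n)$, the minimal size lies between $2^{n-4}$ and $2^{n-1}$.
So in this model the choice of $J$ reduces the cost from exponential to cubic.
Section~\ref{sec:application} explains what this means for the Euler form.

The closest earlier work is \cite{LR}.
There the minimal sizes of equivariant representations of the permanent, and of regular equivariant representations of the determinant, are found for groups acting by left, or by left and right, multiplication.
All these sizes are exponential.
Our normal form and the approach in Section~\ref{sec:noJ} are modeled on that paper.
The cubic bounds need different arguments because only small irreducible modules have to occur and one must count how many.
Landsberg and Ressayre also ask for the growth of the minimal size of a regular representation of the $m\times m$-determinant.
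Ikenmeyer and Landsberg \cite{IL} derive the upper bound $\frac13(m^3-m)+1$ from \cite{MV}, and our result gives the matching lower bound in the graded case.
See \cite{MSV} for the Pfaffian analogue of \cite{MV}.
For circuits whose gates are permuted by a group, Dawar and Wilsenach show that LeVerrier's method respects simultaneous permutations of rows and columns \cite{DW1}, whereas independent even permutations force exponential size \cite{DW2}.

All our lower bounds assume equivariance.
Without it, the dual variety bound of \cite{LMR} is only linear in $n$ for the Pfaffian, as it must be since $\pf(A)^2=\det(A)$.
Unrestricted bounds which are superlinear in the number of variables have recently been obtained for power sums \cite{Sheshadri,KV} and for the permanent \cite{OpenAI}.
Moreover, we make no claim about running time.
Algorithms which multiply intermediate results with each other, such as those in \cite{PS,Villard}, lie outside our model.

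\section{Determinantal representations}
\label{sec:rep}

\subsection{Definitions}
Let $f\neq0$ be a homogeneous polynomial of degree $d\ge2$ on a finite-dimensional complex vector space $V$.
Let $G$ be a group which acts linearly on $V$ and preserves $f$ up to a factor.

\begin{definition}
A \emph{determinantal representation} of $f$ of \emph{size} $s$ is an affine-linear map $M\colon V\to\Mat(s,\C)$ with $\det M(A)=f(A)$.
It is called \emph{regular} if $M(0)$ has rank $s-1$.
It is called \emph{$G$-equivariant} if for each $g\in G$ there are $P,Q\in\GL(s)$ such that
\begin{equation}
M(g\cdot A)=P\,M(A)\,Q^{-1}\quad\mbox{ for all }A\in V.
\label{eq:equiv}
\end{equation}
\end{definition}

Our main case is $f=\pf$ on $V=\Skew(n,\C)$ with $n=2m\ge4$.
Here $\GL(n)$ acts by $g\cdot A=gAg^\top$ and we have $\pf(g\cdot A)=\det(g)\,\pf(A)$.
For a subgroup $G\subset\GL(n)$ we write $\dc_G(n)$ for the minimal size of a $G$-equivariant determinantal representation of the Pfaffian.
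Clearly, $\dc_H(n)\le\dc_G(n)$ if $H\subset G$.

Put $J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $J=\diag(J_2,\ldots,J_2)$.
The group $\GSp(n)$ consists of all $g$ with $gJg^\top=\chi(g)J$ for some $\chi(g)\in\C^*$, and $\Sp(n)$ is the kernel of $\chi$.

If the singular locus of $\{f=0\}$ has codimension greater than $4$ in $V$, then every determinantal representation of $f$ is regular.
This is due to von zur Gathen \cite{Gathen}, see \cite[Prop.~2.1]{ABV}.
For the Pfaffian the singular locus consists of the matrices of rank at most $n-4$ and has codimension $6$.
Hence all determinantal representations of the Pfaffian are regular.

\subsection{Branching programs}
By a \emph{branching program} for $f$ we mean vector spaces $E_0=\C,E_1,\ldots,E_{d-1},E_d=\C$ and linear maps $L_k\colon V\to\Hom(E_{k-1},E_k)$ such that
$$
f(A)=L_d(A)\cdots L_1(A).
$$
Put $E=E_1\oplus\cdots\oplus E_{d-1}$, $v=L_1$, $L=L_2+\cdots+L_{d-1}$ and $u=L_d$.
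Then $L(A)$ is nilpotent and the matrix
\begin{equation}
M(A)=\begin{pmatrix}0&u(A)\\-v(A)&I-L(A)\end{pmatrix}
\label{eq:normal}
\end{equation}
has determinant $u(I-L)^{-1}v=f$.
This is the standard way to obtain a regular representation of size $1+\dim E$, compare \cite[Prop.~3.1]{IL}.
We call the program \emph{$G$-equivariant} if the $E_k$ are $G$-modules, $E_0$ is trivial, and the $L_k$ are equivariant.
In this case $M$ is $G$-equivariant.

\begin{ex}\label{ex:wedge}
Let $E_k=\Lambda^{2k}\C^n$ and let $L_k(A)$ be the exterior multiplication by $\frac1k\sum_{i<j}a_{ij}\,e_i\wedge e_j$.
This is a $\GL(n)$-equivariant branching program for the Pfaffian.
Hence $\dc_{\GL(n)}(n)\le 2^{n-1}-1$.
\end{ex}

\begin{ex}\label{ex:FL}
The Faddeev-LeVerrier algorithm of \cite[Sec.~4]{Baer} reads
$$
N_1=-J,\qquad N_{k+1}=JAN_k-\tfrac1{2k}\tr(AN_k)J,\qquad \pf(A)=\tfrac1{2m}\tr(AN_m).
$$
The $N_k$ are the coefficients of the Pfaff-adjugate of $tJ+A$, so they are skew-symmetric.
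We may therefore replace $JAN_k$ by its skew-symmetric part.
Let $E_0=\C N_1$, $E_1=\cdots=E_{m-1}=\Skew(n,\C)$ and
\begin{align*}
L_k(A)X&=\tfrac12(JAX+XAJ)-\tfrac1{2k}\tr(AX)J\quad\mbox{ for }k<m,\\
L_m(A)X&=\tfrac1{2m}\tr(AX).
\end{align*}
We let $g\in\GSp(n)$ act on $E_k$ by $X\mapsto\chi(g)^{k+1}g^{-\top}Xg^{-1}$ for $k<m$ and on $E_m$ by $\chi(g)^m$.
From $J=\chi(g)\,g^{-\top}Jg^{-1}$ we see that $E_0$ is trivial and that all $L_k$ are equivariant.
Hence $\dc_{\GSp(n)}(n)\le(m-1)\binom n2+1$.
\end{ex}

\subsection{A normal form}
Conversely, every regular representation can be brought into the form \eqref{eq:normal}, although $L$ need not be nilpotent.
We need an equivariant version of this.
The use of a Levi factor is taken from \cite{LR} and the expansion \eqref{eq:moments} from \cite{CKV}.
Reductive groups are allowed to be disconnected or finite.

\begin{lemma}\label{lem:normal}
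Let $f$ be irreducible and let $G$ be a reductive group acting algebraically on $V$.
Suppose $f$ has a regular $G$-equivariant representation of size $s$.
Then $f$ has a representation of the form \eqref{eq:normal} on $\C\oplus E$, where $E$ is an algebraic $G$-module with $\dim E\le s-1$, the maps $v\colon V\to E$ and $L\colon V\to\End(E)$ are linear and equivariant, and $u\colon V\to E^*$ is linear.
Moreover,
\begin{equation}
uL^{d-2}v=f\quad\mbox{ and }\quad uL^kv=0\mbox{ for }0\le k<d-2.
\label{eq:moments}
\end{equation}
If $f$ is $G$-invariant, then $u$ is equivariant as well.
\end{lemma}

\begin{proof}
The coefficient matrices of the given representation $M$ form a module over a Kronecker quiver.
We decompose it into indecomposable blocks.
All blocks are square because $\det M\neq0$, and exactly one of them has nonconstant determinant because $f$ is irreducible.
This block is regular.
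By the Krull-Schmidt theorem it is again $G$-equivariant.
So we may assume that $M$ is indecomposable.
Then every endomorphism of the module is the sum of a scalar and a nilpotent one.

Let $e$ span $\ker M(0)$.
Any $Q$ in \eqref{eq:equiv} preserves the line $\C e$.
Thus the triples $(g,P,Q)$ with \eqref{eq:equiv} and $Qe=e$ form an algebraic group which maps onto $G$ with unipotent kernel.
A complex linear algebraic group is the semidirect product of its unipotent radical and a reductive subgroup \cite{Mostow}.
Hence we can choose $P$ and $Q$ as algebraic representations of $G$.

Let $E$ be an invariant complement of $\C e$ and let $\C e'$ be an invariant complement of the image of $M(0)$.
We identify this image with $E$ via $M(0)$ and rescale $e'$ so that the determinant is $f$.
Then $M$ takes the form \eqref{eq:normal}, except that the upper left entry is some linear form $\ell$.
Taking the Schur complement we get the identity of power series
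$$
\ell+\sum_{k\ge0}uL^kv=\frac{f}{\det(I-L)}=f+\mbox{terms of degree}>d.
$$
Comparing degrees yields $\ell=0$ and \eqref{eq:moments}.
By \eqref{eq:moments}, $G$ acts on $e'$ by the same character as on the values of $f$.
This gives the last assertion.
\end{proof}

\section{The symplectic group}
\label{sec:Sp}

\begin{thm}\label{thm:Sp}
Let $n=2m\ge4$.
Then
$$
\dc_{\Sp(n)}(n)=(m-1)\binom n2+1.
$$
\end{thm}

Example~\ref{ex:FL} gives the upper bound.
For the lower bound put $G=\Sp(n)$ and $\nu=\binom n2$.
Let $M$ and $E$ be as in Lemma~\ref{lem:normal}.
We have to show $\dim E\ge(m-1)\nu$.

\subsection{Restriction to fixed points}
Let $H\subset G$ be a reductive subgroup.
If $A$ lies in the space $V^H$ of fixed points, then $M(A)$ commutes with $H$.
So it is block diagonal with respect to the $H$-isotypic components of $\C\oplus E$.

\begin{lemma}\label{lem:fixed}
Suppose the Pfaffian does not vanish identically on $V^H$.
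Then for $A\in V^H$ the block of $M(A)$ on $\C\oplus E^H$ has determinant $\pf(A)$ and all other blocks have determinant $1$.
\end{lemma}

\begin{proof}
The determinant of each block divides a nonzero homogeneous polynomial on $V^H$, so it is homogeneous.
Every block other than that on $\C\oplus E^H$ is the identity at $A=0$.
\end{proof}

Applying this to $H=\{\pm I\}$, we may assume that $-I$ acts trivially on $E$.
For $H=G$ we have $V^H=\C J$ and $\pf(tJ)=t^m$.
Hence
\begin{equation}
\dim E^G\ge m-1.
\label{eq:trivial}
\end{equation}
Write $V=\C J\oplus V_0$ where $V_0=\{A\mid\tr(JA)=0\}$.
The module $V_0$ is irreducible and carries the invariant nondegenerate symmetric form $\langle A,A'\rangle=\tr(JAJA')$.
Let $r$ be the multiplicity of $V_0$ in $E$.
If $r\ge m-1$, then \eqref{eq:trivial} gives
$$
\dim E\ge m-1+(m-1)(\nu-1)=(m-1)\nu
$$
and we are done.

For $\lambda\in\C^m$ put $A_\lambda=\diag(\lambda_1J_2,\ldots,\lambda_mJ_2)$.
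Then $\pf(A_\lambda)=\lambda_1\cdots\lambda_m$, and $A_\lambda\in V_0$ if $\sum\lambda_i=0$.
So the Pfaffian is not identically zero on $V_0$.
By \eqref{eq:moments}, neither are $u$ and $v$, and hence $r\ge1$.
If $r=1$, then Schur's lemma shows that $u(A)v(A)$ is a nonzero multiple of $\langle A,A\rangle$ on $V_0$.
For $m\ge3$ this contradicts \eqref{eq:moments}.
This proves the theorem for $m=2$ and $m=3$.
From now on let $m\ge4$.
We know that $r\ge2$.

\subsection{Large modules}
The irreducible $G$-modules are indexed by partitions $\mu$ with at most $m$ parts, see \cite[Lect.~17]{FH}.
Only those with even $|\mu|=\sum\mu_i$ occur in $E$ because $-I$ acts trivially.
Suppose one with $|\mu|\ge4$ occurs.
Since $\mu_1+\cdots+\mu_i\ge\min(i,4)$, the dominant weights $(1,1,1,1,0,\ldots,0)$ and $(1,1,0,\ldots,0)$ lie below $\mu$ and are weights of this module.
Counting their images under the Weyl group, we find that its dimension is at least
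$$
16\binom m4+4\binom m2\ge(m-3)\nu.
$$
For $m=4$ and $m=5$ this inequality reads $40\ge28$ and $120\ge90$.
For $m\ge6$ the first summand suffices since $2(m-1)(m-2)\ge3(2m-1)$.
Together with \eqref{eq:trivial} and $r\ge2$ we obtain
$$
\dim E\ge m-1+2(\nu-1)+(m-3)\nu\ge(m-1)\nu.
$$

\subsection{Small modules}
It remains to treat the case that $E$ is a sum of copies of $\C$, $V_0$ and $S^2\C^n$.
We show $r\ge m-1$.

Let $H=\SL(2)^m\subset G$ be the block diagonal subgroup.
Then $V^H$ consists of the matrices $A_\lambda$ and $(S^2\C^n)^H=0$.
Thus
$$
E^H=E^G\oplus(\C^r\otimes U)\quad\mbox{ where }U=\{w\in\C^m\mid\textstyle\sum w_i=0\}.
$$
The symmetric group $S_m\subset G$ which permutes the $2\times2$-blocks acts on $U$ in the standard way.
Put $p=\sum\lambda_i$.
Let $\bar\lambda$ be the orthogonal projection of $\lambda$ to $U$, and let $D_\lambda\in\End(U)$ be componentwise multiplication by $\lambda$ followed by this projection.

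By Frobenius reciprocity, the space of $S_m$-equivariant linear maps $\C^m\to\End(U)$ is isomorphic to $\End_{S_{m-1}}(U)$, which has dimension $2$.
It is spanned by $\lambda\mapsto pI$ and $\lambda\mapsto D_\lambda$.
Hence the diagonal block of $M(A_\lambda)$ belonging to $\C^r\otimes U$ is
$$
K(\lambda)=I-pB\otimes I-C\otimes D_\lambda
$$
with constant matrices $B,C\in\Mat(r,\C)$.

Now we apply Lemma~\ref{lem:fixed} to the group generated by $H$ and the transposition $(1\,2)\in S_m$.
Its fixed points are the $A_\lambda$ with $\lambda_1=\lambda_2$.
The vectors in $E$ which are fixed by $H$ and negated by $(1\,2)$ form the isotypic component $\C^r\otimes(e_1-e_2)$.
On it $M(A_\lambda)$ acts as $I-pB-\lambda_1C$.
Since $p$ and $\lambda_1=\lambda_2$ can be prescribed independently, we conclude
$$
\det(I-pB-zC)=1\quad\mbox{ for all }p,z\in\C.
$$
The inverse of this $r\times r$-matrix is therefore its adjugate.
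It has the form $\sum_{j=0}^{r-1}Y_j(p)z^j$ with matrix polynomials $Y_j$.
Substituting $D_\lambda$ for $z$ we get
$$
K(\lambda)^{-1}=\sum_{j=0}^{r-1}Y_j(p)\otimes D_\lambda^j\quad\mbox{ for all }\lambda\in\C^m.
$$
In particular, $\det K(\lambda)$ is a unit in $\C[\lambda]$ and hence equal to $1$.

By Lemma~\ref{lem:fixed}, the block of $M(A_\lambda)$ on $\C\oplus E^H$ has determinant $\lambda_1\cdots\lambda_m$.
Thus the same is true for the Schur complement of $K(\lambda)$ in this block.
By $S_m$-equivariance, the entries of the diagonal block on $\C\oplus E^G$ lie in $\C[p]$, and the two off-diagonal blocks are made up of constant multiples of $\bar\lambda$ and $\bar\lambda^\top$.
So the entries of the Schur complement are polynomials in
$$
p\quad\mbox{ and }\quad\bar\lambda^\top D_\lambda^j\bar\lambda,\quad j=0,\ldots,r-1.
$$
These are symmetric polynomials of degree at most $r+1$.
Hence $\lambda_1\cdots\lambda_m$ is a polynomial in the elementary symmetric polynomials of degree at most $r+1$.
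Since the elementary symmetric polynomials are algebraically independent, we have $r+1\ge m$.
This completes the proof of Theorem~\ref{thm:Sp}.
\qed

\section{Diagonal matrices}
\label{sec:T}

Let $T\subset\GSp(n)$ be the group of matrices $\diag(zt_1,t_1^{-1},\ldots,zt_m,t_m^{-1})$ with $z,t_i\in\C^*$.
We also let $T$ act on $X=(x_{ij})\in\Mat(m,\C)$ by
\begin{equation}
x_{ij}\mapsto z\,t_it_j^{-1}x_{ij}.
\label{eq:torus}
\end{equation}

\begin{thm}\label{thm:T}
Let $n=2m\ge4$.
Every regular $T$-equivariant determinantal representation of the $m\times m$-determinant has size greater than $10^{-6}\lfloor m/3\rfloor^3$.
Moreover,
$$
10^{-6}\lfloor m/3\rfloor^3<\dc_T(n)\le(m-1)\binom n2+1.
$$
\end{thm}

We have not tried to optimize the constant.

\subsection{Reduction to a combinatorial problem}
The upper bound is Example~\ref{ex:FL}.
Consider the skew-symmetric matrices with $a_{2i-1,2j}=x_{ij}$ and $a_{kl}=0$ for even $k+l$.
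For them $\pf(A)=\det(X)$, and $T$ acts by \eqref{eq:torus}.
Restricting a representation of the Pfaffian to this subspace does not change $M(0)$, so the result is regular.
Hence it suffices to prove the first assertion.

We regard a permutation $\pi$ of $\{1,\ldots,m\}$ as a directed graph with the $m$ arcs $i\to\pi(i)$.
The \emph{boundary} of a set $F$ of arcs is
$$
\partial F=\sum_{(i\to j)\in F}(e_i-e_j)\in\Z^m.
$$

\begin{definition}
A set $\W\subset\Z\times\Z^m$ \emph{admits} $\pi$ if the arcs of $\pi$ can be ordered in such a way that $(|F|,\partial F)\in\W$ for every initial segment $F$ with $0<|F|<m$.
\end{definition}

We apply Lemma~\ref{lem:normal} to $f=\det$ and $G=T$.
Let $\W$ be the set of all $(k,\mu)$ such that $z^kt_1^{\mu_1}\cdots t_m^{\mu_m}$ is a weight of $E$.
Then $|\W|\le\dim E$.
The coefficient of $x_{ij}$ in $v$ has weight $(1,e_i-e_j)$, and the coefficient of $x_{ij}$ in $L$ raises weights by this amount.
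For each $\pi$ the monomial $x_{1\pi(1)}\cdots x_{m\pi(m)}$ occurs in $uL^{m-2}v$.
Hence, for some ordering of its factors, the product of the corresponding coefficients of $u,L,\ldots,L,v$ is nonzero.
Its partial products are nonzero weight vectors in $E$, and so $\W$ admits $\pi$.
Thus Theorem~\ref{thm:T} follows from

\begin{prop}\label{prop:comb}
Let $m\ge2$.
If a finite set $\W\subset\Z\times\Z^m$ admits all permutations, then $|\W|>10^{-6}\lfloor m/3\rfloor^3$.
\end{prop}

\subsection{Random cycles}
For small $\W$ we will find a permutation with at most three cycles which is not admitted.
Two of its cycles will be random.
In this section $\|\mu\|$ denotes the number of nonzero entries of $\mu$.

Let $R$ be a set with $a\ge2$ elements.
A bijection $\varphi\colon R\to\Z/a$ assigns a \emph{position} to each vertex.
It defines a cycle on $R$ whose arcs lead from each position to the next.

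\begin{lemma}\label{lem:prob}
Let $k\in\Z$ and $0\neq\mu\in\Z^R$.
For uniformly random $\varphi$, the probability that the cycle contains a set $F$ of $k$ arcs with $\partial F=\mu$ is at most $\frac{70}{a}\left(\frac35\right)^{\|\mu\|}$.
\end{lemma}

\begin{proof}
Such an $F$ consists of $j\ge1$ paths separated by $j$ gaps, where $\|\mu\|=2j$.
The paths start at the vertices with $\mu_i=1$ and end at those with $\mu_i=-1$.
We count the possible positions of these $2j$ vertices.
There are $a$ positions for one fixed starting vertex and $(j-1)!\,j!$ ways to order the others alternately around the cycle.
For the lengths of the paths and of the gaps there are $\binom{k-1}{j-1}\binom{a-k-1}{j-1}\le\binom{a-2}{2j-2}$ choices.
Hence the probability is at most
$$
a\,(j-1)!\,j!\binom{a-2}{2j-2}\frac{(a-2j)!}{a!}
=\frac{j}{(a-1)\binom{2j-2}{j-1}}
\le\frac{16j^2}{a\,4^j}.
$$
Here we used $\binom{2j-2}{j-1}\ge4^{j-1}/(2j-1)$ and $a-1\ge a/2$.
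The assertion follows because $4h^2(5/6)^h\le70$ for all $h\ge0$.
\end{proof}

Now take two disjoint sets $R_1$ and $R_2$ and independent uniformly random bijections $R_1\to\Z/a$ and $R_2\to\Z/b$.
We denote the pair by $\varphi$ and regard the two sets of positions as disjoint.
An \emph{elementary event} $B$ prescribes the positions of the vertices in a nonempty subset of $R_1\cup R_2$.
We say that $B$ \emph{involves} these vertices and these positions, and we write $\|B\|$ for the number of vertices involved.

\begin{lemma}\label{lem:local}
Let $\mathcal B$ be a set of elementary events and put $x_B=(\frac54)^{\|B\|}\Pr(B)$.
Suppose that for each vertex and for each position the sum of the $x_B$ over all $B\in\mathcal B$ involving it is at most $\frac1{10}$.
Then some $\varphi$ avoids all events in $\mathcal B$.
\end{lemma}

\begin{proof}
Call two distinct events adjacent if they involve a common vertex or a common position.
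The lopsided local lemma \cite{ES,LS} yields the assertion provided $0\le x_B<1$ and the following two conditions hold for each $B\in\mathcal B$:
\begin{enumerate}
\item $\Pr(B)\le x_B\prod(1-x_{B'})$, where $B'$ runs through the events adjacent to $B$;
\item $\Pr(B\cap\mathcal A)\le\Pr(B)\Pr(\mathcal A)$ whenever $\mathcal A$ is the event that $\varphi$ avoids a given set of events which are neither equal nor adjacent to $B$.
\end{enumerate}
By assumption $x_B\le\frac1{10}$, and the product in (1) is at least $(\frac9{10})^{2\|B\|}\ge(\frac45)^{\|B\|}$.
This proves (1).

For (2) we use the switching argument of \cite{ES,LS}.
Let $B$ be the event $\varphi|_Z=\beta$ and let $\beta'$ be any possible value of $\varphi|_Z$.
Choose a permutation $\sigma$ of the positions which preserves $\Z/a$ and $\Z/b$, satisfies $\sigma\beta=\beta'$, and is the identity outside $\beta(Z)\cup\beta'(Z)$.
If $\varphi\in B$ and $i\notin Z$, then $\sigma\varphi(i)=\varphi(i)$ or $\sigma\varphi(i)\in\beta(Z)$.
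The events defining $\mathcal A$ involve no vertex in $Z$ and no position in $\beta(Z)$.
So if $\sigma\varphi$ belongs to one of them, then so does $\varphi$.
Hence $\varphi\mapsto\sigma\varphi$ maps $B\cap\mathcal A$ injectively to $\{\varphi|_Z=\beta'\}\cap\mathcal A$.
Summing over the $1/\Pr(B)$ values of $\beta'$ gives (2).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comb}}
Put $w=|\W|$, $a=\lfloor m/3\rfloor$ and $\theta=\frac34$.
Suppose $w\le10^{-6}a^3$.
Since $w\ge1$, we have $a\ge100$.

\smallskip\noindent\emph{Step 1: Removing heavy vertices.}
For $i\in R\subset\{1,\ldots,m\}$ define the load
$$
\ell_R(i)=\sum_{(k,\mu)\in\W,\ \mu_i\neq0}\theta^{|R\cap\supp\mu|}.
$$
Starting with $R=\{1,\ldots,m\}$, we delete a vertex of maximal load from $R$ and repeat this $a$ times in all.
Add up the loads which the deleted vertices have at the time of their deletion.
Each element of $\W$ contributes distinct positive powers of $\theta$, so the sum is at most $3w$.
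Hence at some stage we have a set $R$ with $|R|\ge2a$ and $\ell_R(i)\le3w/a$ for all $i\in R$.
We fix this $R$ and put $b=|R|-a\ge a$.

Let $R_0$ be the complement of $R$ and fix a cycle through all of $R_0$.
It may be empty or a loop.
Let $\W'\subset\Z\times\Z^R$ be the set of pairs $(k-|F_0|,\mu|_R)$ where $(k,\mu)\in\W$ and $F_0$ is a set of arcs of this cycle with $\partial F_0=\mu|_{R_0}$.
At most two sets of arcs of a cycle have the same boundary.
Therefore $|\W'|\le2w$ and
\begin{equation}
\sum_{(k,\mu)\in\W',\ \mu_i\neq0}\theta^{\|\mu\|}\le\frac{6w}{a}\quad\mbox{ for all }i\in R.
\label{eq:load1}
\end{equation}

\smallskip\noindent\emph{Step 2: Choosing two thin layers.}
The sets $\{\tau,\tau+b\}$ with $0<\tau<a$ are pairwise disjoint.
So we can fix such a $\tau$ for which
$$
\W''=\{(k,\mu)\in\W'\mid k=\tau\mbox{ or }k=\tau+b\}
$$
has at most $2w/(a-1)\le4w/a$ elements.
Consider the sums in \eqref{eq:load1} with $\W'$ replaced by $\W''$.
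Since $h\theta^h\le2$ for all $h$, their total over $i\in R$ is at most $8w/a$.
Let $R_1$ consist of $a$ vertices with the smallest sums and let $R_2$ consist of the other $b\ge a$ vertices of $R$.
Then
\begin{equation}
\sum_{(k,\mu)\in\W'',\ \mu_i\neq0}\theta^{\|\mu\|}\le\frac{8w}{a^2}\quad\mbox{ for all }i\in R_1.
\label{eq:load2}
\end{equation}

\smallskip\noindent\emph{Step 3: Choosing the two remaining cycles.}
A pair $\varphi$ of bijections $R_1\to\Z/a$ and $R_2\to\Z/b$ defines cycles on $R_1$ and $R_2$.
Together with the cycle on $R_0$ they form a permutation $\pi$.
We say that $\varphi$ \emph{realizes} $(k,\mu)\in\W'$ if there are sets $F_1$ and $F_2$ of arcs in $R_1$ and $R_2$, respectively, with
$$
|F_1|=\tau,\qquad|F_2|=k-\tau,\qquad\partial F_1+\partial F_2=\mu.
$$
Any ordering of the arcs of $\pi$ has an initial segment with exactly $\tau$ arcs in $R_1$.
This segment is nonempty and proper.
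Since $\W$ admits $\pi$, every $\varphi$ realizes some element of $\W'$.
We show that this contradicts Lemma~\ref{lem:local}.

Whether $\varphi$ realizes $(k,\mu)$ depends only on its restriction to $\supp\mu$.
It can happen only if $\mu|_{R_1}\neq0$, because $0<\tau<a$.
So this event is a disjoint union of elementary events with vertex set $\supp\mu$.
Let $\mathcal B$ be the set of all elementary events obtained in this way.
We estimate the sum of the $x_B$ belonging to one pair $(k,\mu)$ using Lemma~\ref{lem:prob} and $\frac54\cdot\frac35=\theta$.

If $\mu|_{R_2}\neq0$, then the lemma applies to both cycles and the sum is at most $(70/a)^2\theta^{\|\mu\|}$.
If $\mu|_{R_2}=0$, then $F_2$ must be empty or the whole cycle.
In this case the sum vanishes unless $(k,\mu)\in\W''$, it is at most $(70/a)\theta^{\|\mu\|}$, and only vertices of $R_1$ are involved.
By \eqref{eq:load1} and \eqref{eq:load2}, the sum of the $x_B$ over all events involving a given vertex is at most
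$$
\frac{70^2}{a^2}\cdot\frac{6w}{a}+\frac{70}{a}\cdot\frac{8w}{a^2}\le3\cdot10^4\,\frac{w}{a^3}\le\frac1{10}.
$$

It remains to check the positions.
The set $\mathcal B$ and the numbers $x_B$ are invariant under rotations of $\Z/a$.
Hence the corresponding sum is the same for all positions in $\Z/a$.
Each event involves as many positions in $\Z/a$ as vertices in $R_1$.
So this common value is the average of the sums for the vertices in $R_1$ and is at most $\frac1{10}$.
The same applies to $\Z/b$.

By Lemma~\ref{lem:local} there is a $\varphi$ which realizes no element of $\W'$.
This contradiction proves Proposition~\ref{prop:comb} and hence Theorem~\ref{thm:T}.
\qed

\subsection{Remarks}
In the Mahajan-Vinay program, as described in \cite[Sec.~3]{IL}, a basis vector of $E_k$ records the starting vertex $h$ and the current vertex $i$ of an unfinished closed walk.
Giving it the weight $(k,e_h-e_i)$ makes the program $T$-equivariant.
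So this program has the optimal order $m^3$ in its class, although it is quite different from the Faddeev-LeVerrier algorithm.

The factor $z$ in \eqref{eq:torus} is essential for our proof.
It provides the first coordinate of $\W$.
Without it the $m^2-m+1$ vectors $e_h-e_i$ would admit all permutations.
Equivariance under scaling alone is automatic for branching programs as defined above, but it is part of the hypothesis for general determinantal representations.

\section{Doing without the auxiliary matrix}
\label{sec:noJ}

We regard the alternating group $\Alt(n)$ as a group of permutation matrices in $\SO(n)$.

\begin{thm}\label{thm:Alt}
Let $n=2m\ge4$ and let $G$ be a group with $\Alt(n)\subset G\subset\GL(n)$.
Then
$$
2^{n-4}<\dc_G(n)\le2^{n-1}-1.
$$
If $G$ contains $\SL(n)$, then $\dc_G(n)=2^{n-1}-1$.
\end{thm}

\begin{proof}
The upper bound is Example~\ref{ex:wedge}.
For the lower bounds we apply Lemma~\ref{lem:normal} with $G=\Alt(n)$ or $G=\SL(n)$.
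Fix $k$ with $0<k<m$.
By \eqref{eq:moments},
$$
\pf=(uL^{m-k-1})\cdot(L^{k-1}v),
$$
where the factors are equivariant polynomial maps to $E^*$ and $E$ of degrees $m-k$ and $k$.
The monomial $a_{12}a_{34}\cdots a_{n-1,n}$ occurs in the Pfaffian.
Hence it is a product of two monomials $\alpha$ and $\beta$ such that the coefficient $\xi\in E$ of $\alpha$ in $L^{k-1}v$ and the coefficient $\eta\in E^*$ of $\beta$ in $uL^{m-k-1}$ satisfy $\eta(\xi)\neq0$.
Let $S$ be the set of the $2k$ indices occurring in $\alpha$ and let $S'$ be its complement.

If $G=\SL(n)$, then $\xi$ has weight $\sum_{i\in S}e_i$.
Varying $k$ and applying the Weyl group, we get a weight of $E$ for each nonempty proper subset of $\{1,\ldots,n\}$ of even cardinality.
These weights are distinct, so $\dim E\ge2^{n-1}-2$.

Now let $G=\Alt(n)$.
Then $\xi$ is fixed by $\Alt(S')$ and $\eta$ is fixed by $\Alt(S)$.
Thus $\bar\xi=\sum_{g\in\Alt(S)}g\xi$ satisfies $\eta(\bar\xi)\neq0$ and is fixed by $\Alt(S)\times\Alt(S')$.
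Let $a_{ij}$ be a factor of $\alpha$ and let $\sigma$ be the product of $(i\,j)$ with a transposition in $S'$.
Since $a_{ji}=-a_{ij}$, we have $\sigma\xi=-\xi$.
As $\sigma$ normalizes $\Alt(S)$, this implies $\sigma\bar\xi=-\bar\xi$.
So the stabilizer of $S$ in $\Alt(n)$ acts on $\bar\xi$ by the sign of the restriction to $S$.
The module induced from this character is $\Lambda^{2k}\C^n$.
By Frobenius reciprocity,
\begin{equation}
\Hom_{\Alt(n)}(\Lambda^{2k}\C^n,E)\neq0.
\label{eq:hom}
\end{equation}

We have $\Lambda^{2k}\C^n=\Lambda^{2k-1}W\oplus\Lambda^{2k}W$ where $W$ is the standard $S_n$-module of dimension $n-1$.
The module $\Lambda^jW$ belongs to the partition $(n-j,1^j)$, which is not self-conjugate because $n$ is even.
Hence it remains irreducible under $\Alt(n)$, and $\Lambda^jW\cong\Lambda^{j'}W$ over $\Alt(n)$ only if $j'=j$ or $j'=n-1-j$, see \cite[\S5.1]{FH}.
Thus \eqref{eq:hom} for $1\le k\le m/2$ yields pairwise nonisomorphic irreducible submodules of $E$ of dimension at least $\binom{n-1}{2k-1}$.
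Using Pascal's rule we find
\[
\dim E\ge\sum_{1\le k\le m/2}\binom{n-1}{2k-1}\ge\sum_{i=0}^{m-2}\binom{n-2}{i}=\frac12\left(2^{n-2}-\binom{n-2}{m-1}\right)\ge2^{n-4}.
\qedhere
\]
\end{proof}

Note that $M(A)=A$ is a $\GL(n)$-equivariant representation of $\pf^2$ of size $n$.
So passing to a square root can increase the equivariant size from linear to exponential.

\section{Frame-independent recursions for the Euler form}
\label{sec:application}

Consider an oriented Riemannian manifold of dimension $n=2m$ whose structure group has been reduced to $G\subset\SO(n)$.
In an adapted orthonormal frame the curvature is a skew-symmetric matrix $\Omega$ of $2$-forms, and $\pf(\Omega)$ is the Euler form.
A change of frame replaces $\Omega$ by $g\Omega g^\top$ with $g\in G$.

Given a $G$-equivariant branching program for the Pfaffian, each $E_k$ defines an associated vector bundle.
The intermediate result $L_k(\Omega)\cdots L_1(\Omega)$ is then a globally defined $2k$-form with values in this bundle.
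In other words, every step of the computation is independent of the frame.
The case $G=\mathrm U(m)=\SO(n)\cap\Sp(n)$ is that of almost Hermitian manifolds.

\begin{cor}
The minimal total rank $\sum_k\dim E_k$ of a $G$-equivariant branching program for the Pfaffian is of the order $n^3$ for $G=\mathrm U(m)$ and of the order $2^n$ for $G=\SO(n)$.
\end{cor}

\begin{proof}
The upper bounds are Examples~\ref{ex:wedge} and~\ref{ex:FL}, and the lower bound for $\SO(n)$ is Theorem~\ref{thm:Alt}.
Let $M$ be the representation defined by a $\mathrm U(m)$-equivariant program.
The $g\in\GL(n)$ for which \eqref{eq:equiv} can be solved form the image of an algebraic group and hence a Zariski closed subgroup.
It contains $\SO(2)^m$.
It also contains the scalars $zI$, which we let act on $E_k$ by $z^{2k}$.
The Zariski closure of $\SO(2)^m$ is a maximal torus of $\Sp(n)$.
Hence the subgroup contains $hTh^{-1}$ for some $h\in\Sp(n)$, and Theorem~\ref{thm:T} applies to $A\mapsto M(h\cdot A)$.
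\end{proof}

Of course, one can always choose $J$ locally and run the Faddeev-LeVerrier algorithm, as is done in \cite{Baer}.
The final result does not depend on this choice.
The corollary says that a branching program of polynomial size cannot avoid some such choice in its intermediate results.
It concerns programs which are valid for all skew-symmetric matrices, and does not cover formulas which rely on the Bianchi identity.

\end{document}
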